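# The Feasible Region for the AUC and the KL Divergence Through a Counting Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how large the area under the ROC curve (AUC) of a detection problem can be when the Kullback-Leibler (KL) divergence between the hypotheses is given. Khajavi and Kuh [1] found the boundary of the feasible region by solving two variational problems over ROC curves.

In this paper, we obtain their theorem from Jensen's inequality and the fact that at most one of $n+1$ samples beats all the others. The proof needs no optimization, no change of variables and no regularity assumption. It covers both directions of the divergence and allows ties. Examples show that every point of the region is attained.

## I. Introduction

High dimensional distributions are often replaced by simpler graphical models, and the loss is usually measured by the KL divergence, as in covariance selection [2]. Khajavi and Kuh [1] proposed to judge a model also by the AUC of the best detector that separates it from the original distribution. This raises a question: *"which pairs of AUC and KL divergence can occur together?"* Their main result [1, Theorem 6], for which they acknowledge the help of P. Harremoës, answers it with a parametric curve.

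This curve has been reached in several ways. The proof in [1] expresses both divergences through the derivative of the receiver operating characteristic (ROC) curve. It then applies Lagrange multipliers, first to the curve and next to its inverse. Oancea and Pirjol [3] determined the joint range of the Gini and Theil indices, which is the same problem for one of the two divergences, stated for Lorenz curves.

The simplest earlier derivation that we know is due to Gui, Gârbacea and Veitch [4, Theorem 1], where the AUC appears as the win rate of a language model; see also [5], [6]. They replace the constrained problem by a penalized one and identify the optimizer as an exponential tilt. They then evaluate it using the probability integral transform, which requires a score with a continuous distribution.

In this paper we bound the divergence directly, without finding an optimizer or the distribution of any transformed variable. We keep one step of the earlier approach, namely convexity, in the form of the easy half of the Donsker-Varadhan formula [7]. The remaining steps are replaced by the observation that $n+1$ disjoint, equally likely events each have probability at most $1/(n+1)$. The link between such events and moments is known from the study of tournament scores [8], which goes back to Landau [9]. Our contribution is to use it for the AUC bound. None of these results is assumed in the proof.

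Section II fixes the notation. Section III proves the theorem and deduces the upper bounds for the AUC. Section IV gives examples that attain the bound, and Section V concludes.

## II. Detection Problem Framework

### A. Hypotheses and divergences

Let $X_0$ and $X_1$ be independent observations drawn under the hypotheses $\mathcal H_0$ and $\mathcal H_1$. Let $f_0$ and $f_1$ be their densities with respect to a common measure, such as the sum of the two laws. The log-likelihood ratio test (LLRT) statistic is $l=\log(f_1/f_0)$, with values in $[-\infty,\infty]$. We put $L_i=l(X_i)$.

**Definition 1. KL divergence.** If $X$ and $Y$ have densities $p$ and $q$ with respect to a common measure, then
$$\mathcal D(X\|Y)=\mathrm E\log\frac{p(X)}{q(X)}\in[0,\infty].$$
For the detection problem we write
$$\mathcal D_l^*=\min\{\mathcal D(L_1\|L_0),\,\mathcal D(L_0\|L_1)\},\qquad 
\mathcal D^*=\min\{\mathcal D(X_1\|X_0),\,\mathcal D(X_0\|X_1)\}.$$

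### B. Area under the curve

**Definition 2. AUC.** The AUC of a statistic $s$ is
$$\mathrm{AUC}_s=\Pr\big(s(X_1)>s(X_0)\big)+\tfrac12\Pr\big(s(X_1)=s(X_0)\big).$$

**Remark:** This is the usual probabilistic form of the area under the ROC curve [10]. For the LLRT statistic without ties it equals $\Pr(L_1>L_0)$, which is written $\Pr(L_\Delta>0)$ in [1].

## III. Analytical Bounds for the AUC

### A. Feasible region

We call a measurable relation $\succ$ *asymmetric* if $x\succ y$ and $y\succ x$ never hold together. We read $x\succ y$ as "$x$ beats $y$."

**Lemma 1. Comparison inequality.** Let $X$ and $Y$ be independent and let $\succ$ be asymmetric. For every $a>0$,
$$\mathcal D(X\|Y)\ \ge\ a\Pr(X\succ Y)-\log\frac{e^a-1}{a}. \tag{1}$$

*Proof.* Assume that $\mathcal D(X\|Y)$ is finite, since otherwise there is nothing to prove. Put $u(x)=\Pr(x\succ Y)$, so that $\mathrm E\,u(X)=\Pr(X\succ Y)$.

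Among $n+1$ independent copies of $Y$, each beats all the others with probability $\mathrm E[u(Y)^n]$, and at most one does so. Hence $\mathrm E[u(Y)^n]\le 1/(n+1)$. By Jensen's inequality and the exponential series,
$$e^{\,a\Pr(X\succ Y)-\mathcal D(X\|Y)}
\ \le\ \mathrm E\!\left[e^{au(X)}\frac{q(X)}{p(X)}\right]
\ \le\ \mathrm E\,e^{au(Y)}
\ \le\ \sum_{n\ge0}\frac{a^n}{(n+1)!}
\ =\ \frac{e^a-1}{a}.$$
The middle inequality holds because its left side is the integral of $e^{au}q$ over $\{p>0\}$. ∎

**Theorem 2. Feasible region for the AUC and the KL divergence [1].** For any detection problem and any $a>0$, if
$$\Pr(L_1>L_0)=A(a)\triangleq\frac1{1-e^{-a}}-\frac1a,$$
then
$$\mathcal D_l^*\ \ge\ d(a)\triangleq\log a+\frac a{e^a-1}-1-\log(1-e^{-a}).$$

*Proof.* Apply Lemma 1 to $(L_1,L_0)$ with the relation $>$, and to $(L_0,L_1)$ with the relation $<$. In both cases the right side of (1) is
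$$aA(a)-\log\frac{e^a-1}{a}
=\Big(a+\frac a{e^a-1}-1\Big)-\Big(a+\log(1-e^{-a})-\log a\Big)=d(a). \tag{2}$$
∎

This completes the proof of the main theorem. The rest of the paper concerns its consequences and its sharpness.

**Remark:** Each value in $(\frac12,1)$ equals $A(a)$ for exactly one $a>0$. Indeed, $A(0^+)=\frac12$, $A(\infty)=1$ and $A'(a)=a^{-2}-(2\sinh\frac a2)^{-2}>0$.

**Remark:** If $Y$ is real and has no atoms, and $\succ$ is the usual order, then $u(Y)$ is uniform on $[0,1]$. This is the probability integral transform used in [4], and it can replace the count in that case. However, an LLRT statistic can have atoms even when the observations do not. For two shifted Laplace densities, for instance, it is constant on two half-lines. The count needs no separate argument for such cases.

### B. Upper bound for the AUC

In [1], the bound is transferred from $\mathcal D_l^*$ to $\mathcal D^*$ by the data processing inequality. Since Lemma 1 holds on any space, we can apply it to the observations themselves.

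**Proposition 1. Parametric upper bound.** For every statistic $s$ and every $a>0$,
$$\mathcal D^*\ \ge\ a\,\mathrm{AUC}_s-\log\frac{e^a-1}{a}. \tag{3}$$
In particular, $\mathrm{AUC}_s\ge A(a)$ implies $\mathcal D^*\ge d(a)$.

*Proof.* Attach to each $X_i$ an independent uniform variable $U_i$ on $[0,1]$. This changes neither the density ratio nor the divergences. Let $(x,v)\succ(y,w)$ if $s(x)>s(y)$, or if $s(x)=s(y)$ and $v>w$. Then $(X_1,U_1)$ beats $(X_0,U_0)$ with probability $\mathrm{AUC}_s$.

Apply Lemma 1 to this relation, and then to the reversed relation with the two pairs exchanged. This gives (3), and the last claim follows from (2). ∎

**Remark:** Taking $L_0$ and $L_1$ as the observations shows that Theorem 2 remains true when ties count one half.

### C. Asymptotic behavior of the upper bound

The explicit bound of [1, Proposition 5] follows from one choice of the parameter.

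**Proposition 2. Exponential form.** For every statistic $s$,
$$\mathrm{AUC}_s\le 1-e^{-\mathcal D^*-1}.$$

*Proof.* We may assume that $\mathcal D^*$ is finite. Since $e^a-1<e^a$, inequality (3) gives $a(1-\mathrm{AUC}_s)\ge\log a-\mathcal D^*$. Take $a=e^{\mathcal D^*+1}$. ∎

## IV. Examples

In this section, we show that the region in Theorem 2 cannot be reduced.

### A. Truncated exponential example

On $[0,1]$, let $f_0=1$ and $f_1=p_a$, where
$$p_a(t)=\frac{ae^{at}}{e^a-1}.$$
The statistic $l(t)=at-\log\frac{e^a-1}{a}$ is strictly increasing, so it preserves comparisons and divergences. Therefore
$$\Pr(L_1>L_0)=\mathrm E X_1=A(a),\qquad \mathcal D(L_1\|L_0)=\mathrm E\,l(X_1)=d(a),$$
where the last equality is (2). The other divergence is at least $d(a)$ by Theorem 2, so $\mathcal D_l^*=d(a)$.

Exchanging the hypotheses replaces $l$ by $-l$. This keeps the AUC and exchanges the two divergences. Thus each divergence attains every boundary point.

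**Remark:** The exchanged problem has the ROC curve $h(z)=\frac1a\log\big(1+(e^a-1)z\big)$, which is the optimizer found in [1, Appendix B].

### B. Mixture example

The theorem in [1] excludes the points beyond the boundary. For completeness, we show that mixing $p_a$ with step functions produces all the remaining points.

**Proposition 3. Attainment of the whole region.** For every $a>0$ and every finite $\delta\ge d(a)$, there is a detection problem with $\Pr(L_1>L_0)=A(a)$ and $\mathcal D_l^*=\delta$, in which $L_0$ and $L_1$ have Lebesgue densities.

*Proof.* See Appendix A. ∎

## V. Conclusion

In this paper, we derived the feasible region for the AUC and the KL divergence from one count and one use of Jensen's inequality. The count explains the form of the boundary: $(e^a-1)/a$ is the exponential generating function of $1/(n+1)$, the largest possible chance of beating $n$ independent copies of oneself. Transitivity was never used, so the same bound holds for detectors that compare observations in pairs without assigning them scores.

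## Appendix A: Proof of Proposition 3

**First step:** We construct a step density with mean $A(a)$ and large divergence from the uniform density. Put $m=2(1-A(a))\in(0,1)$ and $w=(1-m)/2$. For $0<\varepsilon<\min\{m,w\}$, put
$$\beta=\frac{m-w\varepsilon}{1-w}\in(0,1),\qquad 
r=\frac w\varepsilon\,\mathbf 1_{[1-\varepsilon,1]}+\frac{1-w}\beta\,\mathbf 1_{[1-\beta,1]}.$$
The density $r$ is bounded and nondecreasing on $[0,1]$, vanishes near $0$, and has mean $1-m/2=A(a)$. We have $r\ge w/\varepsilon>1$ on $[1-\varepsilon,1]$ and $r\log r\ge-1/e$ elsewhere, so
$$\int_0^1 r\log r\ \ge\ w\log\frac w\varepsilon-\frac1e.$$
Fix $\varepsilon$ so small that the right side exceeds $\delta$.

**Second step:** For $0\le\theta<1$, take $f_0=1$ and $f_1=g_\theta=(1-\theta)p_a+\theta r$. The statistic $l=\log g_\theta$ is strictly increasing and piecewise smooth with positive derivative. Hence $L_0$ and $L_1$ have Lebesgue densities, $\Pr(L_1>L_0)=\int_0^1 t\,g_\theta(t)\,dt=A(a)$, and
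$$\mathcal D_l^*=\min\left\{\int_0^1 g_\theta\log g_\theta,\ -\int_0^1\log g_\theta\right\}.$$
By bounded convergence, this minimum is continuous in $\theta\in[0,1)$. It equals $d(a)$ at $\theta=0$ by Section IV-A.

As $\theta\to1$, the first term tends to $\int_0^1 r\log r>\delta$. The second tends to infinity, because the $g_\theta$ are uniformly bounded above and equal $(1-\theta)p_a$ on a fixed interval near $0$. The intermediate value theorem now gives a $\theta\in[0,1)$ with $\mathcal D_l^*=\delta$. ∎
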